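# The Gradient Memory Needed for Smooth Convex Stochastic Optimization at a Fixed Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Several recent optimizers keep substantial weight on very old gradients. We determine when this is necessary for smooth convex objectives in unrestricted dimension, at a fixed batch size. We consider methods whose updates are linear combinations of at most $m$ retained stochastic gradients. With $T$ iterations, smoothness $L$, initial distance $R$, and mini-batch noise $\varsigma\le LR\sqrt T$, the optimal error is governed by
$$
\frac{LR^2}{T^2}+\frac{\varsigma R}{\sqrt T}+\Big(\frac{LR^4\varsigma^2}{mT^2}\Big)^{1/3}.
$$
The lower bound holds up to one logarithm for arbitrary real weights, even weights chosen with knowledge of the objective and of all future samples. For every fixed $\delta>0$ and $m\ge T^\delta$, predetermined weights attain the bound within a factor $O(T^\delta)$. When $m_*=LR/(\varsigma\sqrt T)$ lies in $[1,T]$, memory of order $m_*$ is necessary and sufficient for the optimal stochastic rate, with no logarithmic loss. For large $m_*\le T$, every optimal method with nonnegative weights must give a constant share of some update to gradients of age at least of order $m_*$. Exponential moving averages with a much shorter timescale therefore fail under every nonnegative learning rate rule.

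## 1 Introduction

The length of the gradient history is a basic design choice in a momentum method. An exponential moving average (EMA) forgets on a fixed timescale, whereas AdEMAMix and Schedule-Free optimization keep much older gradients (Pagliardini et al., 2024; Defazio et al., 2024). Xu et al. (2026) introduced Hybrid Momentum (HyM), which keeps a constant share of its weight on any fixed initial fraction of the run. Their experiments indicate that old gradients remain useful. Their $O(T^{-1/2})$ guarantee, however, is also attained by SGD without momentum. It does not tell us whether a long history is ever necessary.

To pose this question, write a momentum method as
$$
\mathbf y_{t+1}=\mathbf y_t-\sum_{i\le t}w_{t,i}\,\mathbf g_i, \tag{1}
$$
where $\mathbf g_i$ is a mini-batch gradient at $\mathbf y_i$. With unrestricted weights, the optimal error for smooth convex objectives has order $LR^2/T^2+\varsigma R/\sqrt T$ (Lan, 2012). For SGD with a constant step size, the first term becomes $LR^2/T$. This comparison does not establish a need for memory. Long steps alone give full acceleration on noiseless quadratics and partial acceleration on general convex functions (Young, 1953; Altschuler and Parrilo, 2025). Adaptive or negative weights could conceivably do more.

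We show that in the presence of noise they cannot replace memory. If each update draws on at most $m$ retained gradients, the rate acquires a third term:
$$
\mathcal R(T,m)=\frac{LR^2}{T^2}+\frac{\varsigma R}{\sqrt T}+\Big(\frac{LR^4\varsigma^2}{mT^2}\Big)^{1/3}. \tag{2}
$$
For a fixed batch size and $\varsigma\le LR\sqrt T$, one high-dimensional instance forces this error, up to a logarithm, on all such methods at once. A nested proximal method attains it within $O(T^\delta)$ when $m\ge T^\delta$. The last two terms of (2) agree at
$$
m_*=\frac{LR}{\varsigma\sqrt T}.
$$
For $1\le m_*\le T$, this is the memory required for the optimal rate, up to constant factors. At $m_*=T$, a constant share of weight on an initial fraction of the run becomes necessary, at some update, for every optimal method with nonnegative weights. This is the feature that Xu et al. single out in HyM.

**Notation.** The training iterates are $\mathbf y_t$ and the output is $\mathbf x_T$. The batch size is $B$, the variance of one sample is at most $\sigma^2$, and $\varsigma=\sigma/\sqrt B$. The cumulative weights are $K_{t,i}=\sum_{s=i}^{t-1}w_{s,i}$. Norms are Euclidean, and $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. The Moreau envelope $f_\lambda(\mathbf z)=\min_{\mathbf p}\{f(\mathbf p)+\|\mathbf p-\mathbf z\|^2/(2\lambda)\}$ of a convex function is convex and $1/\lambda$-smooth.

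## 2 Related work

Mini-batch SGD keeps its statistical rate up to batch sizes of order $N^{1/2}$, where $N$ is the sample budget. Acceleration extends this range to $N^{3/4}$ (Cotter et al., 2011; Dekel et al., 2012). Kidambi et al. (2018) and Morwani et al. (2026) prove limitations of particular stochastic momentum recursions on quadratic problems. Peng et al. (2026) show that clipped heavy-ball momentum needs growing memory to improve anytime rates under heavy tails. Our lower bound prescribes no recursion and covers the range between the two batch sizes above.

The closest results concern exact gradients. For gradient descent with predetermined steps, the optimal exponent is $\log_2(1+\sqrt2)$ (Ye and Liu, 2026; Jeong and Hong, 2026). Ma and Zhang (2026) exclude the rate $T^{-2}$ for the last iterate of heavy ball with predetermined nonnegative steps and momenta in $[0,1)$. Kuruzov et al. (2026) find the window length needed by exact subspace minimization on strongly convex functions. Each of these results restricts how the weights are chosen. Ours does not, but it requires noise and gives no new lower bound at $\varsigma=0$.

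Memory has also been measured in bits (Marsden et al., 2022) and in stored vectors (Vernimmen et al., 2026). Those measures treat a short EMA and a long average alike, since each occupies one vector.

Our proofs use several known tools. The lower bound uses the Chebyshev argument and the maximum-of-pieces construction of Nemirovski and Yudin (1983). The upper bounds use accelerated methods (Nesterov, 2004; Lan, 2012), recursive regularization (Allen-Zhu, 2018; Foster et al., 2019), and the hybrid proximal extragradient step (Solodov and Svaiter, 1999). The new ingredients are an objective in which recent noise hides the descent direction, and a recursion that compresses a long history with little amplification of noise.

## 3 The Limited-Memory Momentum Methods

### 3.1 Memory and windows

We minimize $f(\mathbf x)=\mathbb E_\xi[f(\mathbf x;\xi)]$ using $\mathbf g_t=B^{-1}\sum_{j=1}^B\nabla f(\mathbf y_t;\xi_{t,j})$ for $t=1,\dots,T$. A run of (1) has **memory $m$** if there are sets
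$$
\mathcal M_0=\emptyset,\qquad \mathcal M_t\subseteq\mathcal M_{t-1}\cup\{t\},\qquad|\mathcal M_t|\le m, \tag{3}
$$
such that $w_{t,i}=0$ for $i\notin\mathcal M_t$. It has **window $m$** if $\mathcal M_t$ can be taken to consist of the last $m$ indices. Memory counts the gradients that contribute to an update. The slow state of HyM, for example, is one vector but has memory $T$.

The weights and the sets may be chosen in any way. The output may be any point of $\mathbf y_1+\operatorname{span}\{\mathbf g_1,\dots,\mathbf g_T\}$. The class therefore includes normalization, clipping by norm, line search, extragradient steps, and every form of iterate averaging that does not feed back into training.

### 3.2 Restarted momentum

Algorithm 1 runs the accelerated method of Lan (2012) in blocks of length $m$ and restarts each block from the base iterate $\mathbf z$.

> **Algorithm 1: Restarted momentum**
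>
> **Input:** $\mathbf y_1$, $\eta>0$, $m\le T$. Set $\mathbf z=\mathbf x=\mathbf y_1$, $a_i=\eta i$, $A_i=\eta i(i+1)/2$.
>
> For each of $\lfloor T/m\rfloor$ blocks, and for $i=1,\dots,m$:
> 1. $\mathbf y=(A_{i-1}\mathbf x+a_i\mathbf z)/A_i$; draw $\mathbf g$ at $\mathbf y$.
> 2. $\mathbf z\leftarrow\mathbf z-a_i\mathbf g$.
> 3. $\mathbf x\leftarrow\mathbf y-(a_i^2/A_i)\mathbf g$.
>
> **Output:** the mean of the points $\mathbf x$ at the ends of the blocks.

Since $A_0=0$, each block begins at $\mathbf y=\mathbf z$. Every update involves only gradients of the current block, so the method has window $m$.

### 3.3 Extension to smaller memory: nested momentum

If $\mathbf p$ is the proximal point of $\mathbf z$, then $\mathbf z-\mathbf p=\lambda\nabla f(\mathbf p)$. A displacement built from many gradients can thus be replaced by a few gradients drawn at its endpoint. Algorithm 2 makes this replacement at several scales. The routine $\operatorname{Solve}(F,\mathbf z,\alpha)$, specified in Appendix C.2, finds a point where $F+\frac\alpha2\|\cdot-\mathbf z\|^2$ has a small gradient.

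> **Algorithm 2: Nested momentum**
>
> **Input:** $\mathbf z_1=\mathbf y_1$, integers $m_0,q\ge2$, depth $h$, outer steps $n$. Set $\lambda_j=m_0^2(1+q^2)^j$.
>
> - $\operatorname{Grad}_0(\mathbf z)$: compute $\mathbf p=\operatorname{Solve}(f,\mathbf z,1/\lambda_0)$. Return the mean of $m_0$ fresh mini-batch gradients at $\mathbf p$.
> - $\operatorname{Grad}_{j+1}(\mathbf z)$: compute $\mathbf u=\operatorname{Solve}(f_{\lambda_j},\mathbf z,1/(q^2\lambda_j))$, using $\operatorname{Grad}_j$ to estimate gradients. Return $\operatorname{Grad}_j(\mathbf u)$.
> - For $i=1,\dots,n$, set $\mathbf z_{i+1}=\mathbf z_i-\lambda_h\operatorname{Grad}_h(\mathbf z_i)$.
>
> A finished call keeps only the $m_0$ gradients that it returns.
>
> **Output:** the mean of the $n$ points at which the outer directions were drawn.

The algorithm is stated for $L=1$.

## 4 Why Past Gradients Are Needed

This section outlines the lower bound for $L=R=1$, ignoring constants and logarithms. Appendix A gives the proof.

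### 4.1 Recent noise can hide the descent direction

The hard objective is a smoothed maximum. One piece is a linear signal of slope $\varepsilon$, and another is a quadratic in the directions of the noise. When the quadratic exceeds $\varepsilon$, the gradient contains no signal. We call the other iterations *exposed*.

Giving a gradient the weight $K$ also moves the iterate by $\varsigma K$ in a fresh noise direction. After $\ell$ further iterations, this displacement still contributes $\varsigma^2K^2/\ell^2$ to the quadratic, whatever weights are used in between.

### 4.2 A short memory must wait for its own noise

Suppose a method puts total weight $H$ on $m$ gradients and then discards them. Their noise hides the signal for $\varsigma H/\sqrt{m\varepsilon}$ iterations. Reaching accuracy $\varepsilon$ requires total weight $1/\varepsilon$ on exposed gradients. Hence $T\gtrsim\varsigma/\sqrt{m\varepsilon^3}$, which is the third term of (2).

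A long memory avoids the wait by releasing the weight of each gradient gradually, so that $K_{t,i}$ grows with the age $t-i$.

## 5 Convergence Analysis

We use the assumptions of Xu et al. (2026).

**Assumption 1.** The objective $f:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth. It has a minimizer $\mathbf x^*$ with $\|\mathbf y_1-\mathbf x^*\|\le R$, and we write $f^*=f(\mathbf x^*)$.

**Assumption 2.** The samples are independent copies of $\xi$. At every point, $\nabla f(\mathbf x;\xi)$ has mean $\nabla f(\mathbf x)$ and variance at most $\sigma^2$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $B\ge1$, $1\le m\le T$, and $0<\varsigma\le LR\sqrt T$. There is a finite-dimensional instance satisfying Assumptions 1 and 2 on which, with probability at least $0.99$ over the samples, every run with memory $m$ and every output satisfy*
$$
f(\mathbf x_T)-f^*\ge c\left[\frac{LR^2}{T^2}+\frac{\varsigma R}{\sqrt T}+\frac1{\log(2+m_*/m)}\Big(\frac{LR^4\varsigma^2}{mT^2}\Big)^{1/3}\right].
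$$

The noise in this instance is additive and independent of the iterate, so every sample loss is itself convex and $L$-smooth.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 with $\eta=\min\{1/(2L),\,R/(m\varsigma\sqrt T)\}$ satisfies*
$$
\mathbb E[f(\mathbf x_T)-f^*]\le\frac{4LR^2}{mT}+\frac{3\varsigma R}{\sqrt T}.
$$

**Theorem 3.** *For each $\delta\in(0,1)$ there is $C_\delta$ with the following property. If $T^\delta\le m\le T$, then some method with memory $m$, whose weights depend only on $L,R,\varsigma,T,m,\delta$, satisfies*
$$
\mathbb E[f(\mathbf x_T)-f^*]\le C_\delta T^\delta\,\mathcal R(T,m)
$$
*on every instance obeying Assumptions 1 and 2.*

Theorem 3 retains a few very old gradients, and we do not claim it for windows. The threshold for the optimal rate is the same in both models.

**Corollary 1.** *Let $1\le m_*\le T$. Window $\lceil m_*\rceil$ suffices for expected error $7\varsigma R/\sqrt T$. Conversely, suppose a method with memory $m$ has expected error at most $C\varsigma R/\sqrt T$, with $C\ge1$, on all instances obeying Assumptions 1 and 2. Then $m\ge c\,m_*/(C\log 2C)^3$ for an absolute constant $c>0$.*

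With $N=BT$ samples, $m_*=LRB/(\sigma\sqrt N)$. The largest batch size that preserves the statistical rate is therefore of order $m\sigma\sqrt N/(LR)$. It grows in proportion to the memory until it reaches the limit $N^{3/4}\sqrt{\sigma/(LR)}$ of unrestricted methods.

An EMA never forgets exactly, so we also give a version for weights that decay.

**Corollary 2.** *For each $C\ge1$ there is $c\in(0,1)$ with the following property. Let $1/c\le m_*\le T$. Suppose a method (1) with nonnegative, possibly adaptive weights has expected error at most $C\varsigma R/\sqrt T$ on all instances obeying Assumptions 1 and 2. Then on some instance, with probability at least $0.4$, some update satisfies*
$$
\sum_{i\le t-cm_*}w_{t,i}\ \ge\ c\sum_{i\le t}w_{t,i}>0.
$$
*In particular, if always $w_{t,i-1}\le\mu w_{t,i}$ for some $\mu<1$, then $(1-\mu)^{-1}\ge cm_*/\log(1/c)$.*

The last condition holds for every nonnegative mixture of EMAs with decay at most $\mu$, under every nonnegative learning rate rule. It also holds for Muon with exact orthogonalization on a one-row matrix, where orthogonalization is normalization.

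## 6 Conclusion

For smooth convex objectives at a fixed batch size, and for $1\le m_*\le T$, the optimal rate requires a gradient history of order $m_*=LR/(\varsigma\sqrt T)$. Adaptive scalar steps, negative weights, and output averaging cannot replace it. At a fixed noise level $m_*$ tends to zero with $T$, which explains why an asymptotic $O(T^{-1/2})$ analysis shows no benefit from memory.

Our results are worst-case statements in high dimension. They do not cover varying batch sizes or coordinatewise preconditioning, and they do not show that HyM itself is optimal.

# Appendix

Appendix A proves the lower bounds, Appendix B proves Theorem 2, and Appendix C proves Theorem 3. Replacing $f$ by $f(\mathbf y_1+R\,\cdot)/(LR^2)$ divides $\varsigma$ by $LR$ and multiplies the weights by $L$. We may therefore assume that $L=R=1$ and $\mathbf y_1=\mathbf 0$.

## A Lower bound via cumulative gradient weights

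### A.1 A spectrum on which noise decays slowly

**Lemma A.1.** *For each integer $\ell\ge1$ there is a finitely supported probability measure $\pi_\ell$ on $(0,1]$ such that every polynomial $P$ of degree less than $\ell$ satisfies*
$$
\int\lambda P(\lambda)^2\,d\pi_\ell\ge\frac{P(0)^2}{4\ell^2}.
$$

*Proof.* Let $s_i=\cos(i\pi/(2\ell-1))$ for $0\le i<\ell$. Lagrange interpolation at the points $s_i^2$ gives $P(0)=\sum_ic_is_iP(s_i^2)$, with coefficients $c_i$ that alternate in sign.

Apply this identity to $P(s^2)=\mathsf T_{2\ell-1}(s)/s$, where $\mathsf T_{2\ell-1}$ is the Chebyshev polynomial. Then $s_iP(s_i^2)=(-1)^i$ and $|P(0)|=2\ell-1$, so $\sum_i|c_i|=2\ell-1$. Give $s_i^2$ the mass $|c_i|/(2\ell-1)$ and apply Cauchy–Schwarz. ∎

### A.2 The objective and the oracle

Fix $A>0$ and integers $m,J\ge1$. Set
$$
\varepsilon=\frac{A\varsigma}{\sqrt T},\qquad\kappa=\frac{\varsigma}{4\sqrt T},\qquad\ell_j=2^jm\quad(1\le j\le J).
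$$
All our choices of $A$ will satisfy
$$
\varepsilon<1/16,\qquad\kappa^2\le2\varepsilon. \tag{4}
$$
Let $\Lambda\in\mathbb R^{D\times D}$ be the diagonal matrix listing the atoms of $\bar\pi=J^{-1}\sum_j\pi_{\ell_j}$. Let $\boldsymbol\omega\in\mathbb R^D$ be the unit vector whose squared entries are their masses.

Put $M=50(BT)^2$. A point is $\mathbf y=(a,b,\mathbf u,\mathbf v)$, where $a,b\in\mathbb R$, $\mathbf u\in\mathbb R^M$, and $\mathbf v\in(\mathbb R^D)^M$. The matrix $\Lambda$ acts on each block of $\mathbf v$. Define
$$
\psi(a,b,\mathbf u,\mathbf v)=\max\Big\{\varepsilon(1-2a),\ \tfrac\varepsilon2(1-2b),\ \kappa\|\mathbf u\|,\ \tfrac12\|\mathbf v\|^2\Big\},
$$
$$
f(\mathbf y)=\psi_1(a,b,\mathbf u,\Lambda^{1/2}\mathbf v),
$$
where $\psi_1$ is the Moreau envelope with parameter one. Then $f$ is convex, $1$-smooth, and nonnegative, and it vanishes at $(\frac12,\frac12,\mathbf0,\mathbf0)$. The second piece gives
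$$
f(a,0,\mathbf u,\mathbf v)\ge\varepsilon/2-\varepsilon^2/2\ge\varepsilon/4. \tag{5}
$$

A sample consists of a uniform index $j\in\{1,\dots,M\}$ and an independent uniform sign. Its loss is $f(\mathbf y)+\langle\mathbf n,\mathbf y\rangle$, where
$$
\mathbf n=\pm\tfrac{\sigma}{\sqrt2}\,(0,0,\mathbf e_j,\mathbf e_j\otimes\boldsymbol\omega).
$$
Assumption 2 holds. With probability at least $0.99$, all $BT$ indices are distinct. **We work on this event**, on which the argument is deterministic.

Let $\mathbf p_t$ be the proximal point of $(a_t,b_t,\mathbf u_t,\Lambda^{1/2}\mathbf v_t)$ for $\psi$. The difference between these two points is the gradient of $\psi_1$. It is a convex combination of subgradients of the pieces that attain the maximum at $\mathbf p_t$. This has four consequences:

- The $a$ and $b$ components of $\nabla f(\mathbf y_t)$ lie in $[-2\varepsilon,0]$ and $[-\varepsilon,0]$.
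- Its $\mathbf u$ component has norm at most $\kappa$.
- The last component of $\mathbf p_t$ is $\Lambda^{1/2}\mathbf v_t/(1+\theta_t)$ for some $\theta_t\in[0,1]$.
- The $\mathbf v$ component of $\nabla f(\mathbf y_t)$ is $\frac{\theta_t}{1+\theta_t}\Lambda\mathbf v_t$.

Call $t$ **exposed** if one of the first two pieces attains the maximum at $\mathbf p_t$. At all other times, the $a$ and $b$ components of $\mathbf g_t$ vanish.

### A.3 Constraints at exposed iterations

**Lemma A.2.** *Assume (4), and suppose a run of (1) has an output with $f(\mathbf x_T)<\varepsilon/4$. Then there are an exposed time $\tau\le T$ and a number $\rho>1$ such that the set $S$ of exposed times before $\tau$ satisfies*
$$
\sum_{k\in S}|K_{\tau,k}|\ge\frac{\rho}{16\varepsilon}. \tag{6}
$$
*Moreover,*
$$
\Big(\sum_{k<\tau}K_{\tau,k}^2\Big)^{1/2}\le\frac{36\rho A^2}{\varepsilon\sqrt T}, \tag{7}
$$
*and every exposed $t\le\tau$ and every $j\le J$ satisfy*
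$$
\sum_{t-\ell_j\le k<t}K_{t,k}^2\le\frac{128J\rho\varepsilon\,\ell_j^2}{\varsigma^2}. \tag{8}
$$

*Proof.* *Required progress.* Suppose $|a_t|\le1/8$ and $b_t=0$. The first coordinate of $\mathbf p_t$ is then at most $1/8+2\varepsilon<1/4$, and the second is nonnegative. The first piece strictly exceeds the second, so $\mathbf g_t$ has no $b$ component.

If all exposed times had $|a_t|\le1/8$, induction would show that no gradient has a $b$ component. This contradicts (5). Let $\tau$ be the first exposed time with $|a_\tau|>1/8$, and set $\rho=8|a_\tau|$. Then $|a_\tau|\le2\varepsilon\sum_{k\in S}|K_{\tau,k}|$ gives (6). Also $b_t=0$ for $t\le\tau$, so every exposed $t\le\tau$ satisfies
$$
\psi(\mathbf p_t)\le\varepsilon(1+2|a_t|)\le2\rho\varepsilon. \tag{9}
$$

*Total noise.* Let $\|K_\tau\|$ denote the left side of (7). The $\mathbf u$ components of the mini-batch noises are orthogonal, and each has norm $\varsigma/\sqrt2$. Hence
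$$
\|\mathbf u_\tau\|\ge\big(\varsigma/\sqrt2-\kappa\sqrt T\big)\|K_\tau\|\ge0.45\,\varsigma\|K_\tau\|.
$$
By (9) and (4), $\kappa\|\mathbf u_\tau\|\le2\rho\varepsilon+\kappa^2\le4\rho\varepsilon$. Thus $\|K_\tau\|\le36\rho\varepsilon\sqrt T/\varsigma^2$, which is (7).

*Recent noise.* A block of $\mathbf v$ sampled at iteration $k$ is zero through time $k$ and is never sampled again. At time $t>k$ it equals $\mp\frac{\sigma}{\sqrt2B}P_{t,k}(\Lambda)\boldsymbol\omega$, where
$$
P_{t,k}(\lambda)=K_{t,k}-\lambda\sum_{k<s<t}K_{t,s}\frac{\theta_s}{1+\theta_s}P_{s,k}(\lambda).
$$
Whatever the realized weights, this polynomial has degree less than $t-k$ and value $K_{t,k}$ at zero. Summing over blocks and applying Lemma A.1 gives
$$
\|\Lambda^{1/2}\mathbf v_t\|^2=\frac{\varsigma^2}2\sum_{k<t}\int\lambda P_{t,k}^2\,d\bar\pi\ \ge\ \frac{\varsigma^2}{8J\ell_j^2}\sum_{t-\ell_j\le k<t}K_{t,k}^2.
$$
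At an exposed $t\le\tau$, (9) bounds the left side by $16\rho\varepsilon$. This proves (8). ∎

### A.4 Weight outside the retained set

**Proposition A.3.** *Let $A\ge1$, $J=\lceil25+4\log_2A\rceil$, and $1\le m\le T$. Suppose that*
$$
(JA)^3m\le2^{-26}m_*. \tag{10}
$$
*Consider any run of (1) with $f(\mathbf x_T)<\varepsilon/4$, and any sets satisfying (3). Then, for some $\tau\le T$,*
$$
W:=\sum_{s<\tau}\ \sum_{k\le s,\ k\notin\mathcal M_s}|w_{s,k}|\ \ge\ \frac1{1152A^2}\sum_{k<\tau}|K_{\tau,k}|>0.
$$

*Proof.* Since $\varepsilon=A/(m_*T)$ and $\kappa=\varepsilon/(4A)$, condition (10) implies (4). Take $\tau,\rho,S$ from Lemma A.2.

*Lifetimes.* For $k\in S$, let $t(k)$ be the first exposed time $t\in(k,\tau]$ with $k\notin\mathcal M_t$. If there is none, let $t(k)=\tau$. By (3), every weight placed on $\mathbf g_k$ at a time in $[t(k),\tau)$ is counted in $W$.

Each time $s$ lies in at most $m+1\le2m$ of the intervals $[k,t(k))$. To see this, let $s'$ be the last exposed time not exceeding $s$. If $k\le s<t(k)$, then $k\le s'<t(k)$, so $k=s'$ or $k\in\mathcal M_{s'}$. In particular, the lifetimes $t(k)-k$ sum to at most $2mT$.

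*Long lifetimes.* At most $2^{2-J}T$ indices have lifetime greater than $2^{J-1}m$. By (7) and Cauchy–Schwarz, their contribution to the sum in (6) is at most
$$
72\cdot2^{-J/2}\rho A^2/\varepsilon\le\rho/(64\varepsilon).
$$

*Short lifetimes.* Put the lifetimes at most $m$ in class $1$. For $2\le j\le J$, put those in $(2^{j-2}m,2^{j-1}m]$ in class $j$. For class $j$, divide time into cells of length $c_j$, where $c_1=m$ and $c_j=2^{j-2}m$ for $j\ge2$. A nonempty class has $c_j\le T$, so it meets at most $2T/c_j\le8T/\ell_j$ cells.

Let $G$ be the set of class $j$ indices in one cell. Then $|G|\le2m$. This is immediate for $j=1$. For $j\ge2$, all their intervals contain the last time of the cell.

The time $t^*=\max_{k\in G}t(k)$ is exposed, and $t^*-k\le c_j+\ell_j/2\le\ell_j$ for every $k\in G$. By (8) and Cauchy–Schwarz,
$$
\sum_{k\in G}|K_{t^*,k}|\le16\,\ell_j\sqrt{mJ\rho\varepsilon}/\varsigma.
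$$
The sum of these bounds over all cells and classes is at most
$$
\frac{128J^{3/2}T\sqrt{m\rho\varepsilon}}{\varsigma}=\frac{128\sqrt\rho}{\varepsilon}\Big(\frac{(JA)^3m}{m_*}\Big)^{1/2}\le\frac\rho{64\varepsilon}.
$$
Replacing each $K_{t^*,k}$ by $K_{\tau,k}$ adds at most $W$ in total.

*Conclusion.* Inequality (6) now forces $W\ge\rho/(32\varepsilon)$. By (6) and (7), $0<\sum_k|K_{\tau,k}|\le36\rho A^2/\varepsilon$. These two bounds give the claim. ∎

### A.5 Proofs of the main lower bounds

*Proof of Theorem 1.* It suffices to give an instance for each of the three terms and choose the one with the largest bound.

For the first term, use Nesterov (2004, Theorem 2.1.7) with exact gradients. It gives a $1$-smooth convex quadratic, with initial distance one, on which every method whose points stay in the span of the preceding gradients has error at least $3/(32(T+1)^2)$ after $T$ queries.

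For the second term, take $A=1/25$ and $J=1$. Condition (4) holds because $\varsigma\le\sqrt T$. Inequalities (6) and (7) would imply $1/16\le36A^2$, which is false. Every output therefore has error at least $\varsigma/(100\sqrt T)$.

For the third term, put $x=m_*/m$ and $A=c_0x^{1/3}/\log(2+x)$, with a small absolute constant $c_0$. Note that
$$
x^{1/3}\varsigma/\sqrt T=\big(\varsigma^2/(mT^2)\big)^{1/3}.
$$
If $A<1$, the second term already gives the claim. Otherwise the value of $J$ in Proposition A.3 is $O(\log(2+x))$, so (10) holds for small enough $c_0$. A run with memory $m$ has $W=0$. By the proposition, its error is at least $A\varsigma/(4\sqrt T)$. ∎

*Proof of Corollary 1.* Sufficiency follows from Theorem 2. For necessity, Theorem 1 gives $x^{1/3}/\log(2+x)=O(C)$, and hence $x=O((C\log2C)^3)$. ∎

*Proof of Corollary 2.* Take $A=8C$ and the corresponding $J$. Set $c=2^{-27}(JA)^{-3}$ and $m=\lceil cm_*\rceil\le2cm_*$, so that (10) holds. By Markov's inequality, the error is below $\varepsilon/4=2C\varsigma/\sqrt T$ with probability at least $1/2$. Proposition A.3 therefore applies with probability at least $0.49$.

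Let $\mathcal M_s$ consist of the last $m$ indices. For nonnegative weights, $\sum_k|K_{\tau,k}|$ is the total weight of the updates before $\tau$. One of these updates therefore gives a share of at least $1/(1152A^2)\ge c$ to gradients of age at least $m$.

If $w_{t,i-1}\le\mu w_{t,i}$, this share is at most $\mu^m\le e^{-(1-\mu)cm_*}$. The last assertion follows. ∎

## B Convergence of restarted momentum

*Proof of Theorem 2.* Consider step $i$ of a block, conditional on the past. Write $\mathbf d=\nabla f(\mathbf y)$ and $s=a_i^2/A_i\le2\eta\le1$. Smoothness and the update of $\mathbf z$ give
$$
\mathbb Ef(\mathbf x^+)\le f(\mathbf y)-\tfrac s2\|\mathbf d\|^2+\tfrac s2\varsigma^2,
$$
$$
\tfrac12\mathbb E\|\mathbf z^+-\mathbf x^*\|^2\le\tfrac12\|\mathbf z-\mathbf x^*\|^2-a_i\langle\mathbf d,\mathbf z-\mathbf x^*\rangle+\tfrac{a_i^2}2(\|\mathbf d\|^2+\varsigma^2).
$$
Convexity gives $A_if(\mathbf y)-A_{i-1}f(\mathbf x)-a_if^*\le a_i\langle\mathbf d,\mathbf z-\mathbf x^*\rangle$. Multiplying the first inequality by $A_i$ and adding the other two yields
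$$
\mathbb E\big[A_i(f(\mathbf x^+)-f^*)+\tfrac12\|\mathbf z^+-\mathbf x^*\|^2\big]\le A_{i-1}(f(\mathbf x)-f^*)+\tfrac12\|\mathbf z-\mathbf x^*\|^2+a_i^2\varsigma^2.
$$
Sum over the $n=\lfloor T/m\rfloor\ge T/(2m)$ blocks. The distances telescope across blocks, so by convexity
$$
\mathbb E[f(\mathbf x_T)-f^*]\le\frac1{2nA_m}+\frac{\varsigma^2\sum_{i=1}^ma_i^2}{A_m}\le\frac2{\eta mT}+\eta m\varsigma^2.
$$
Substituting $\eta$ proves the claim. ∎

## C Convergence of nested momentum

### C.1 Acceleration with gradient errors

Let $G$ be $\alpha$-strongly convex and $(\alpha/\omega^2)$-smooth, where $0<\omega\le1$, and let $\mathbf u^*$ be its minimizer. Starting from $\mathbf v=\mathbf x=\mathbf x_0$, iterate
$$
\mathbf y=\frac{\mathbf x+\omega\mathbf v}{1+\omega},\qquad\mathbf x^+=\mathbf y-\frac{\omega^2}\alpha\mathbf g,\qquad\mathbf v^+=(1-\omega)\mathbf v+\omega\mathbf y-\frac\omega\alpha\mathbf g, \tag{11}
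$$
where $\mathbf g=\nabla G(\mathbf y)+\mathbf e$.

**Lemma C.1.** *Suppose the first $k$ errors satisfy $\|\mathbf e\|_{L^2}\le\Delta$. After $k$ steps, each of $\mathbf x,\mathbf v,\mathbf y$ is within $L^2$ distance*
$$
\tfrac2\omega e^{-\omega k/2}\|\mathbf x_0-\mathbf u^*\|_{L^2}+3\Delta/\alpha
$$
*of $\mathbf u^*$. If the errors have conditional mean zero, $\Delta$ may be replaced by $\sqrt\omega\,\Delta$.*

*Proof.* Put $s=\omega^2/\alpha$ and $V=G(\mathbf x)-G(\mathbf u^*)+\frac\alpha2\|\mathbf v-\mathbf u^*\|^2$. Use tildes for one step with the exact gradient $\mathbf d=\nabla G(\mathbf y)$. Then $G(\tilde{\mathbf x})\le G(\mathbf y)-\frac s2\|\mathbf d\|^2$. Since $\omega(\mathbf v-\mathbf y)=\mathbf y-\mathbf x$, we also have
$$
\begin{aligned}
\tfrac\alpha2\|\tilde{\mathbf v}-\mathbf u^*\|^2\le{}&\tfrac{(1-\omega)\alpha}2\|\mathbf v-\mathbf u^*\|^2+\tfrac{\omega\alpha}2\|\mathbf y-\mathbf u^*\|^2\\
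&-\omega\langle\mathbf d,\mathbf y-\mathbf u^*\rangle-(1-\omega)\langle\mathbf d,\mathbf y-\mathbf x\rangle+\tfrac s2\|\mathbf d\|^2.
\end{aligned}
$$
Adding these inequalities and using strong convexity gives $\tilde V\le(1-\omega)V$.

Smoothness now gives $V^+\le\tilde V-\langle\mathbf e,\mathbf c\rangle+s\|\mathbf e\|^2$, where $\mathbf c=s\nabla G(\tilde{\mathbf x})+\omega(\tilde{\mathbf v}-\mathbf u^*)$. The vector $\mathbf c$ is determined before $\mathbf e$ is drawn, and $\|\mathbf c\|\le2(s\tilde V)^{1/2}$. Therefore
$$
(\mathbb EV^+)^{1/2}\le\sqrt{1-\omega}\,(\mathbb EV)^{1/2}+\sqrt s\,\Delta.
$$
For errors with conditional mean zero, we have the stronger bound $\mathbb EV^+\le(1-\omega)\mathbb EV+s\Delta^2$. Iterate these bounds from $V_0\le\alpha\|\mathbf x_0-\mathbf u^*\|^2/\omega^2$. The lemma follows because all three distances are at most $\sqrt{2V/\alpha}$. ∎

### C.2 The routine Solve

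Let $F$ be convex and $q^2\alpha$-smooth for an integer $q\ge2$. Fix $\chi\in(0,1/4]$, and put
$$
I=\lceil2\log_2q\rceil,\qquad\alpha_i=2^i\alpha,\qquad\mathbf x_0=\mathbf z,\qquad G_0=F+\tfrac\alpha2\|\cdot-\mathbf z\|^2.
$$
For $i=0,\dots,I$, run (11) on $G_i$ from $\mathbf x_i$ for $\lceil4q\log(4q/\chi)\rceil$ steps, with modulus $\alpha_i$ and $\omega=1/(2q)$. Call the result $\mathbf x_{i+1}$, and set
$$
G_{i+1}=G_i+\tfrac{\alpha_i}2\|\cdot-\mathbf x_{i+1}\|^2.
$$
The routine returns $\mathbf x_{I+1}$. Each point that it visits is $\mathbf z$ plus a predetermined linear combination of its estimates of $\nabla F$.

**Lemma C.2.** *Let $\gamma=\|\nabla F_{1/\alpha}(\mathbf z)\|$, and suppose every estimate has $L^2$ error at most $\Delta$. Then*
$$
\|\nabla G_0(\mathbf x_{I+1})\|_{L^2}\le4I(\chi\gamma+6\Delta).
$$
*For errors with conditional mean zero, $\Delta$ may be replaced by $\Delta/\sqrt q$. Each query point $\mathbf y$, and the returned point, satisfy*
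$$
\|\nabla F(\mathbf y)\|_{L^2}\le C_1q^3(\gamma+\Delta) \tag{12}
$$
*for an absolute constant $C_1\ge1$. Inequality (12) requires the error bound only for earlier estimates.*

*Proof.* The function $G_i$ is $\alpha_i$-strongly convex and $(q^2\alpha+\alpha_i)$-smooth, so Lemma C.1 applies. Let $\mathbf u_i$ be its minimizer. Set $d_i=\|\mathbf x_{i+1}-\mathbf u_i\|_{L^2}$ and $d_{-1}=\|\mathbf z-\mathbf u_0\|=\gamma/\alpha$.

Comparing the values of $G_i$ at $\mathbf u_i$ and $\mathbf u_{i-1}$ gives $\|\mathbf x_i-\mathbf u_i\|\le\|\mathbf x_i-\mathbf u_{i-1}\|$ for $i\ge1$. Hence $d_i\le\chi d_{i-1}+3\Delta/\alpha_i$. By induction,
$$
\alpha_id_i\le E:=\chi\gamma+6\Delta\qquad(i\ge0).
$$
Thus $\|\mathbf x_{i+1}-\mathbf x_i\|_{L^2}\le d_i+d_{i-1}\le3E/\alpha_i$ for $i\ge1$. Summing gives $\|\mathbf x_k-\mathbf x_{i+1}\|_{L^2}\le3E/\alpha_i$ for $k>i\ge0$. Now
$$
\nabla G_0(\mathbf x_{I+1})=\nabla G_I(\mathbf x_{I+1})-\sum_{i<I}\alpha_i(\mathbf x_{I+1}-\mathbf x_{i+1}).
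$$
Since $G_I$ is $2\alpha_I$-smooth, the right side has $L^2$ norm at most $(2+3I)E\le4IE$. The case of mean zero follows in the same way from the second part of Lemma C.1.

A query in stage $i$ is within $L^2$ distance $4qd_{i-1}+3\Delta/\alpha_i$ of $\mathbf u_i$. The preceding bounds place it, and the returned point, within $O(q(\gamma+\Delta)/\alpha)$ of $\mathbf u_0$. These bounds use only earlier errors. Since $\|\nabla F(\mathbf u_0)\|=\gamma$, smoothness gives (12). ∎

### C.3 Accuracy and cost of the recursion

A call $\operatorname{Grad}_j(\mathbf z)$ returns the mean of $m_0$ fresh gradients at some point $\mathbf p$. Put $\nu=\varsigma/\sqrt{m_0}$, and define the residual
$$
r_j=\|\mathbf p+\lambda_j\nabla f(\mathbf p)-\mathbf z\|/\lambda_j.
$$
Because $\nabla f(\mathbf p)=\nabla f_{\lambda_j}(\mathbf p+\lambda_j\nabla f(\mathbf p))$, we have
$$
\|\nabla f(\mathbf p)-\nabla f_{\lambda_j}(\mathbf z)\|\le r_j. \tag{13}
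$$

**Lemma C.3.** *Let $2\le m_0,q\le T$ and $h\le4/\delta$. There are $\chi=T^{-C}$ and $\Xi=(C\log T)^C$, with $C$ depending only on $\delta$, such that for every $\mathbf z$,*
$$
\|r_h\|_{L^2}\le\Delta_h+\tfrac18\|\nabla f_{\lambda_h}(\mathbf z)\|,\qquad\text{where}\quad2\Delta_h^2+\nu^2\le\Xi\nu^2.
$$
*One call takes at most $\Xi\sqrt{\lambda_h}$ iterations, and Algorithm 2 has memory at most $\Xi qm_0$.*

*Proof.* *Accuracy.* We prove by induction that $\|r_j\|_{L^2}\le\Delta_j+\beta_j\|\nabla f_{\lambda_j}(\mathbf z)\|$ for all $\mathbf z$. At level zero, Lemma C.2 applies with $m_0$ in place of $q$ and with errors of mean zero. It gives $\Delta_0=O(\nu\log T)$ and $\beta_0=O(\chi\log T)$.

At level $j+1$, let $F=f_{\lambda_j}$ and $\alpha=1/(q^2\lambda_j)$. Then $F_{1/\alpha}=f_{\lambda_{j+1}}$, so $\gamma=\|\nabla f_{\lambda_{j+1}}(\mathbf z)\|$. By (13), the estimate at $\mathbf y$ has $L^2$ error at most
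$$
\Delta_j+\nu+\beta_j\|\nabla F(\mathbf y)\|_{L^2}.
$$
Suppose $\beta':=2C_1q^3\beta_j\le1$. Induction over the calls, using (12), bounds this expression by $\Delta=2(\Delta_j+\nu)+\beta'\gamma$ for every call. This includes the last call, made at the returned point $\mathbf u$. For that call,
$$
\mathbf p+\lambda_{j+1}\nabla f(\mathbf p)-\mathbf z=\big[\mathbf p+\lambda_j\nabla f(\mathbf p)-\mathbf u\big]+\frac{\nabla f(\mathbf p)-\nabla F(\mathbf u)}\alpha+\frac{\nabla G_0(\mathbf u)}\alpha.
$$
Hence $\|r_{j+1}\|_{L^2}\le\Delta+4I(\chi\gamma+6\Delta)$. We may take
$$
\Delta_{j+1}=50I(\Delta_j+\nu),\qquad\beta_{j+1}=25I(2C_1q^3\beta_j+\chi).
$$
There are at most $4/\delta$ such steps. A sufficiently small $\chi=T^{-C}$ therefore keeps every $\beta_j\le1/(8C_1q^3)$, and $\Delta_h/\nu$ is bounded by a fixed power of $\log T$.

*Iterations.* Level zero takes $O(m_0\log^2T)$ iterations. Each higher level makes $O(q\log^2T)$ calls to the level below. The bound follows from $m_0q^h\le\sqrt{\lambda_h}$.

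*Memory.* At most one call is running at each level. Level zero holds $O(m_0\log^2T)$ gradients, and each higher level holds $O(qm_0\log^2T)$. Two consecutive query points both differ from the current outer point by combinations of these gradients. Discarding the gradients of a finished call immediately after the next update therefore satisfies (1) and (3). ∎

### C.4 Convergence of the averaged iterate

*Proof of Theorem 3.* *Outer step.* Write $\lambda=\lambda_h$, $r=r_h$, and $\mathbf z^+=\mathbf z-\lambda\hat{\mathbf g}$, where $\hat{\mathbf g}$ is drawn at $\mathbf p$. Condition on $\mathbf z$. We use the identity
$$
\|\mathbf z^+-\mathbf x^*\|^2=\|\mathbf z-\mathbf x^*\|^2-2\lambda\langle\hat{\mathbf g},\mathbf p-\mathbf x^*\rangle+\|\mathbf p-\mathbf z^+\|^2-\|\mathbf p-\mathbf z\|^2.
$$
The gradients in $\hat{\mathbf g}$ are fresh, so $\mathbb E\|\mathbf p-\mathbf z^+\|^2\le\lambda^2(\mathbb Er^2+\nu^2)$. By (13), $\lambda\|\nabla f_\lambda(\mathbf z)\|\le\|\mathbf p-\mathbf z\|+2\lambda r$. Lemma C.3 then gives
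$$
\lambda\|r\|_{L^2}\le\tfrac43\lambda\Delta_h+\tfrac16\|\mathbf p-\mathbf z\|_{L^2},
$$
and hence $\lambda^2\mathbb Er^2\le4\lambda^2\Delta_h^2+\mathbb E\|\mathbf p-\mathbf z\|^2$. Unbiasedness and convexity yield
$$
\lambda\,\mathbb E[f(\mathbf p)-f^*]\le\tfrac12\|\mathbf z-\mathbf x^*\|^2-\tfrac12\mathbb E\|\mathbf z^+-\mathbf x^*\|^2+\Xi\lambda^2\nu^2.
$$
If $\sqrt\lambda\le T/\Xi$, take $n=\lfloor T/(\Xi\sqrt\lambda)\rfloor$ outer steps. Summing gives
$$
\mathbb E[f(\mathbf x_T)-f^*]\le\Xi\Big(\frac1{T\sqrt\lambda}+\frac{\lambda\varsigma^2}{m_0}\Big). \tag{14}
$$

*Parameters.* Set $q=\lceil T^{\delta/4}\rceil$ and $m_0=\lfloor m/(q\Xi)\rfloor$. Since $m\ge T^\delta$, we have $m_0\ge2$ once $T$ exceeds a constant depending on $\delta$. For smaller $T$, returning $\mathbf y_1$ suffices. If $m\ge m_*$, Theorem 2 suffices. Otherwise
$$
s:=\min\Big\{\Big(\frac{m_0}{T\varsigma^2}\Big)^{1/3},\ \frac T\Xi\Big\}\ge m_0.
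$$
Choose the largest $h$ with $\sqrt{\lambda_h}\le s$. Then $h\le4/\delta$ and $\sqrt{\lambda_h}\ge s/(2q)$. Since $s^2\varsigma^2/m_0\le1/(Ts)$, the right side of (14) is at most
$$
\frac{3q\Xi}{Ts}\le3q\Xi\left[\frac\Xi{T^2}+\Big(\frac{2q\Xi\,\varsigma^2}{mT^2}\Big)^{1/3}\right].
$$
Finally, $q^{4/3}\Xi^2=O(T^\delta)$, with a constant depending only on $\delta$. ∎
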